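\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tn}[1]{|||#1|||}

\title{Substructuring Without Growth for the Helmholtz Equation\\ and Sparse Symmetric Indefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating the interior unknowns of a subdomain never increases the norm of a positive definite matrix. For an indefinite matrix, interior resonances can make the Schur complement arbitrarily large. We show that this growth disappears if suitable interior modes are retained with the interface. Two local eigenvalue problems of Robin type select these modes. The selection preserves any given strict bound on the local matrices and retains the smallest number of modes for which this is possible, on all levels of a subdomain hierarchy at once. For a nonsingular problem, that number is at most the number of interface unknowns.

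A variant for assembled matrices gives every real symmetric matrix an $LDL^T$ factorization, in a locally rotated basis, in which $D$ is diagonal and no Schur complement exceeds the original matrix in spectral norm. Its cost is proportional to that of dense elimination on the fronts of a given binary assembly tree. This is $O(n^{3/2})$ operations on a square grid, $O(n^2)$ on a cubic grid, and $O(nb^2)$ for bandwidth $b$. With shifts of the size of the rounding errors, the method is normwise backward stable, both for computing the inertia and for solving linear systems.
\end{abstract}

\section{Introduction}
Time-harmonic waves in a bounded Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, are modeled by
\begin{equation}\label{helm}
-\nabla\cdot(a\nabla u)-k^2qu=f\quad\text{in }\Omega,\qquad
a\,\partial_nu+iku=g\quad\text{on }\partial\Omega .
\end{equation}
Here $k>0$, and $a$ and $q$ are measurable functions lying between two positive constants. For large $k$, a finite element discretization gives a large sparse matrix whose real part is strongly indefinite.

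Most nonoverlapping methods begin by eliminating the unknowns inside each subdomain. For a positive definite matrix, this increases neither the norm of the matrix nor that of its inverse. The step can therefore be repeated on as many levels as desired, as in nested dissection \cite{George}. For \eqref{helm}, the number $k^2$ may be close to a Dirichlet eigenvalue of a subdomain. The Schur complement is then very large, even if the global problem is well conditioned. The difficulty returns on every level of a hierarchical solver; see \cite{HPS} for a recent discussion. Impedance-to-impedance maps \cite{GBM} avoid these resonances, but they give up real symmetric elimination.

Yu, Sarkis, Li, and Zhang \cite{YSLZ} proposed an algebraic remedy, on which they built their nonoverlapping spectral additive Schwarz (NOSAS) preconditioners. They solve a Dirichlet eigenvalue problem in each subdomain and move the modes with eigenvalues in $(-\beta,\beta)$ to the interface problem. They prove that the inf-sup constant does not decrease. The rule bounds the continuity constant only by $O(1/\beta)$, however, and for fixed $\beta$ the number of retained modes grows like the volume of the subdomain in wavelengths. They leave multilevel extensions as future work.

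The same conflict between sparsity and stability has a long history in the factorization of symmetric indefinite matrices. The pivoting strategies of Bunch and Parlett \cite{BP} and Bunch and Kaufman \cite{BK} do not preserve sparsity. Multifrontal methods \cite{DR} delay unacceptable pivots, with no useful a priori bound on their number. Static pivoting \cite{DP} fixes the sparsity, but perturbs the matrix by much more than the rounding errors. For band matrices, the methods of \cite{IT,Kaufman} preserve a band and have exponential bounds on element growth.

Orthogonal factorizations, including the fast ULV method \cite{CGP}, solve systems stably but do not give the inertia, which is needed to count eigenvalues. Inertia algorithms with guaranteed sparsity are given in \cite{DCT,FHT}, without a proof of backward stability. Backward stable counts are known for matrices whose graph is a tree \cite{DG}.

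We show that the conflict disappears once local changes of basis are allowed. The main results are as follows.
\begin{enumerate}
\item Given a strict bound on a local Hermitian matrix, two Robin eigenvalue problems produce a reduced matrix that obeys the same bound. The number of retained modes is exactly the smallest possible (Theorem~\ref{local}).
\item If the discretization of \eqref{helm} is well posed, this can be done on all levels simultaneously, with continuity and inf-sup bounds independent of the number of levels (Theorem~\ref{multi}). On a subdomain of fixed shape and size $\ell$, the mean number of retained modes over $0<k^2<\kappa^2$ is $O((\kappa\ell)^{d-1})$, provided the mesh size $h$ satisfies $h\le1/\kappa\le\ell$ (Theorem~\ref{mean}).
\item Every real symmetric matrix with a binary assembly tree has an inertia-revealing factorization with no growth in the spectral norm. Its fronts are at most three times as large as in the definite case (Theorem~\ref{sparse}).
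\item A floating point version, with fronts at most five times as large, is normwise backward stable. No assumption is made on the conditioning of the matrix or of its submatrices (Theorem~\ref{round}).
\end{enumerate}
To our knowledge, these are the first symmetric indefinite factorizations that combine the cost of nested dissection, or of band elimination for general bandwidth, with even a polynomial bound on growth.

The idea of retaining interior eigenmodes, and the norm in which the reduced problem is measured, come from \cite{YSLZ}. Rotating a block so that all but a few of its unknowns can be eliminated is the idea of \cite{CGP}, used in symmetric form in \cite{XXC}. A number of postponed rows bounded by the separator size occurs in the exact arithmetic algorithm of \cite{FHT}. The new ingredient is the choice of pivots, which makes every elimination step a Cholesky step on a semidefinite matrix.

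Section~\ref{s2} fixes the notation. Section~\ref{s3} treats one subdomain, and Section~\ref{s4} treats a hierarchy of subdomains. Section~\ref{s5} deals with assembled matrices and rounding errors. Section~\ref{s6} gives examples.

\section{Discretization and Domain Decomposition Notation}\label{s2}
Let $V_h$ be a Lagrange finite element space of fixed degree on a shape-regular simplicial mesh. Let $K$ and $M$ be the stiffness and mass matrices with coefficients $a$ and $q$, and let $B_\partial$ be the matrix of $k\int_{\partial\Omega}u\bar v$. We set
\[
A=K-k^2M,\qquad B=A+iB_\partial,\qquad H=K+\kappa^2M,\qquad \|v\|_H^2=v^*Hv .
\]
Here $\kappa\ge k$, and the usual choice is $\kappa=k$.

\begin{assumption}[Discrete inf-sup condition]\label{infsup}
There is $\gamma>0$ such that $\sup_{v\ne0}|v^*Bu|/\|v\|_H\ge\gamma\|u\|_H$ for all $u\in V_h$.
\end{assumption}

The subdomains $\Omega_t$ are unions of elements, indexed by the nodes of a rooted tree. The root is $\Omega$, and each subdomain that is not a leaf is split into two nonoverlapping children. Let $\Gamma_t$ be the set of finite element nodes on $\partial\Omega_t$, including those on $\partial\Omega$. Let $V_h(I_t)$ be the space of functions on $\Omega_t$ that vanish on $\Gamma_t$. These functions are extended by zero when needed. The local Neumann matrices $A^{(t)}$ and $H^{(t)}$ are obtained by integrating over $\Omega_t$. They satisfy
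\begin{equation}\label{bound}
H^{(t)}>0,\qquad \pm A^{(t)}\le H^{(t)} .
\end{equation}
Matrix inequalities are meant in the sense of quadratic forms, and a scalar added to a matrix denotes a multiple of the identity. We write $n_\le(X)$ for the number of nonpositive eigenvalues of $X$.

It is convenient to define Schur complements without coordinates. Let $A$ be a Hermitian form on a finite-dimensional space $V$. A subspace $E$ is a \emph{pivot space} if $A$ is nondegenerate on $E$. Each class $u+E$ then has a unique representative $u^\sharp$ that is $A$-orthogonal to $E$, and we define the form $A/E$ on $V/E$ by
\[
(A/E)(u+E,v+E)=A(u^\sharp,v^\sharp)=A(u^\sharp,v).
\]
In a basis whose first vectors span $E$, this is the usual Schur complement. For $H>0$, the form $H/E$ gives the minimum of $H$ over a class. We use two standard facts. Eliminating $E$ and then $E'/E$ is the same as eliminating $E'\supset E$. Also, the inertia of $A$ is the sum of the inertias of $A|_E$ and $A/E$.

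\section{A Substructuring Method Without Growth}\label{s3}
This section is purely algebraic. Let $V$ be a real or complex space, and let $V_I$ be a subspace of dimension $m$ and codimension $s$. Its elements are called interior vectors. Let $A$ and $H>0$ be Hermitian forms with
\begin{equation}\label{strict}
\pm A<\rho H .
\end{equation}

\begin{definition}
A pivot space $E\subset V_I$ is \emph{$\rho$-stable} if $\pm A/E<\rho\,H/E$. It \emph{retains} $m-\dim E$ modes.
\end{definition}

Choose an $H$-orthonormal basis whose first $m$ vectors span $V_I$. A Cholesky factorization of $H$ provides one. In this basis
\[
A=\begin{bmatrix}A_{II}&A_{I\Gamma}\\A_{\Gamma I}&A_{\Gamma\Gamma}\end{bmatrix},\qquad \|A\|_2<\rho,
\qquad \hat H:=\begin{bmatrix}0&0\\0&I\end{bmatrix}.
\]
The matrix $\hat H$ represents $H/V_I$, regarded as a form on $V$. We use only unitary changes of the interior coordinates, so $H/E$ is always an identity matrix. Define
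\begin{equation}\label{robin}
R(A)=A_{II}-A_{I\Gamma}(\rho+A_{\Gamma\Gamma})^{-1}A_{\Gamma I}.
\end{equation}
This matrix results from eliminating the \emph{interface} unknowns in $A+\rho\hat H$. It is thus the interior operator with a nonlocal Robin boundary condition.

\begin{algo}[Local reduction]\label{alg1}\leavevmode

\noindent\textbf{Step 1.} Let $E_1$ be spanned by the eigenvectors of $R(A)$ with positive eigenvalues. Set $A_1=A/E_1$.

\noindent\textbf{Step 2.} Let $E_2$ be spanned by the eigenvectors of $R(-A_1)$ with positive eigenvalues. Set $A_2=A_1/E_2$.
\end{algo}

\begin{lemma}\label{pass}
The form $A$ is positive definite on $E_1$, and $\|A_1\|_2<\rho$. The form $A_1$ is negative definite on $E_2$, and $\|A_2\|_2<\rho$.
\end{lemma}
\begin{proof}
Rotate the interior coordinates so that $R(A)=\diag(\Lambda_1,\Lambda_2)$, with $\Lambda_1>0$ and $\Lambda_2\le0$. The matrix $R(A)+\rho$ is a Schur complement of $A+\rho>0$. Hence $\Lambda_2+\rho>0$. Now shift every coordinate except those in $E_1$:
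\[
P=A+\rho\diag(0,I,I).
\]
The interface block of $P$ is positive definite, and eliminating it gives $\diag(\Lambda_1,\Lambda_2+\rho)>0$. Therefore $P>0$.

Since $A$ and $P$ have the same rows and columns in $E_1$, the pivot block is positive definite and
\[
A_1+\rho=P/E_1>0 .
\]
On the other hand, $A_1$ is a principal submatrix of $A$ minus a positive semidefinite matrix. Thus $A_1<\rho$. Step 2 is Step 1 applied to $-A_1$.
\end{proof}

The number of retained modes is determined by the inertia of the two Robin problems. Set
\begin{equation}\label{r}
\begin{split}
r_\rho&=n_\le(\rho\hat H+A)+n_\le(\rho\hat H-A)-m\\
&=n_\le(R(A))+n_\le(R(-A))-m .
\end{split}
\end{equation}
The two expressions agree because $\rho\pm A_{\Gamma\Gamma}>0$.

\begin{theorem}\label{local}
Assume \eqref{strict}.
\begin{enumerate}
\item[(i)] Every $\rho$-stable space retains at least $r_\rho$ modes.
\item[(ii)] Algorithm~\ref{alg1} produces a $\rho$-stable space that retains exactly $r_\rho$ modes. More generally, if it is applied to $A/E$ for a $\rho$-stable space $E$, it enlarges $E$ to such a space.
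\item[(iii)] If no nonzero interior vector lies in the kernel of $A$, then $r_\rho\le s$.
\item[(iv)] If $A_{II}$ is nonsingular, then $r_\rho$ is the number of eigenvalues with $|\lambda|\ge\rho$ of the problem $(A/V_I)\xi=\lambda(H/V_I)\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that the first expression in \eqref{r} is unchanged by elimination. Let $E\subset V_I$ be a pivot space on which $A$ has $p_+$ positive and $p_-$ negative eigenvalues. The space $E$ lies in the kernel of $\hat H$, and $\hat H$ is the same form before and after the elimination. Hence
\[
(\rho\hat H\pm A)/E=\rho\hat H\pm A/E .
\]
By additivity of the inertia, the elimination lowers $n_\le(\rho\hat H+A)$ by $p_-$ and $n_\le(\rho\hat H-A)$ by $p_+$. It lowers $m$ by $p_++p_-$. So $r_\rho$ is unchanged. Taking $E=V_I$ proves (iv).

The second expression in \eqref{r} shows that $r_\rho\le m$ whenever \eqref{strict} holds. Applying this to $A/E$ proves (i).

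For (ii), let $m_1$ and $m_2$ be the numbers of interior unknowns left after the two steps. By construction, $m_1=n_\le(R(A))$. Step 1 eliminates a positive definite block, so $n_\le(R(A_1))=m_1$. The same argument for $-A_1$ gives $n_\le(R(-A_2))=m_2$. Step 2 eliminates a negative definite block of order $m_1-m_2$, so $n_\le(R(A_2))=m_2$. Consequently
\begin{equation}\label{stuck}
R(A_2)\le0,\qquad R(-A_2)\le0,\qquad r_\rho=m_2 .
\end{equation}
Stability follows from Lemma~\ref{pass}. The second statement of (ii) follows from the invariance of $r_\rho$.

For (iii), let $x$ be an interior vector of the reduced problem with $(A_2)_{\Gamma I}x=0$. Then $R(\pm A_2)x=\pm(A_2)_{II}x$. By \eqref{stuck}, we get $x^*R(A_2)x=0$, and hence $R(A_2)x=0$. Thus $x$ lies in the kernel of $A_2$, and $x^\sharp\in V_I$ lies in the kernel of $A$. By hypothesis, $x=0$. So $(A_2)_{\Gamma I}$ is injective, and $m_2\le s$.
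\end{proof}

Absorbing layers lead to matrices whose interior block is not Hermitian. The local reduction extends to them as well.

\begin{theorem}\label{nonherm}
Let $B$ be any complex square matrix with $m$ interior and $s$ interface unknowns, and with $\|B\|_2<\rho$. Assume that no nonzero interior vector lies in the kernel of $B$ or of $B^*$. After unitary changes of the interior rows and of the interior columns, all but at most $s$ interior unknowns can be eliminated, and the resulting Schur complement has norm less than $\rho$. If $B=B^T$, the Schur complement can be taken to be complex symmetric.
\end{theorem}
\begin{proof}
Let $\mathcal A=\left[\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right]$, which has $2m$ interior unknowns, and let $J=\diag(I,-I)$. Then $J\mathcal AJ=-\mathcal A$. Let $E_1$ be the space given by Step 1 for $\mathcal A$, and let $p=\dim E_1$. The matrices $R(\mathcal A)$ and $R(-\mathcal A)$ are unitarily similar. Thus \eqref{r} and Theorem~\ref{local}(iii) give $2(m-p)=r_\rho\le2s$.

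The form $\mathcal A$ is positive definite on $E_1$ and negative definite on $JE_1$. So $E=E_1\oplus JE_1$ is a pivot space with $p$ eigenvalues of each sign. Since $JE=E$, we have $E=\mathcal Y\times\mathcal X$ for two interior spaces $\mathcal Y$ and $\mathcal X$. The form vanishes on each factor, so both have dimension $p$. It follows that $\mathcal A/E=\left[\begin{smallmatrix}0&B'\\B'^*&0\end{smallmatrix}\right]$, where $B'$ is the Schur complement of $B$ with pivot rows $\mathcal Y$ and pivot columns $\mathcal X$.

By Lemma~\ref{pass}, $\mathcal A/E_1>-\rho$. The remaining pivot block, on $E/E_1$, is negative definite. Eliminating it adds a positive semidefinite matrix to a principal submatrix of $\mathcal A/E_1$. Hence $\mathcal A/E>-\rho$, which means $\|B'\|_2<\rho$.

If $B=B^T$, the map $(y,x)\mapsto(\bar x,\bar y)$ commutes with $\mathcal A$ and with $R(\mathcal A)$. It therefore preserves $E$, so that $\mathcal Y=\overline{\mathcal X}$. Choosing conjugate bases for the rows and columns gives $B'=B'^T$.
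\end{proof}

\section{Multilevel Substructuring for the Helmholtz Equation}\label{s4}
\subsection{Stability on all levels}
Fix any $\rho>1$. By \eqref{bound}, condition \eqref{strict} holds on every subdomain. Let $r_\rho(t)$ be the number \eqref{r} for $A^{(t)}$, $H^{(t)}$, and $V_I=V_h(I_t)$.

We process the tree from the leaves to the root. At a leaf, we apply Algorithm~\ref{alg1} to $A^{(t)}$ and $H^{(t)}$. At any other node, we assemble the reduced pairs of the two children and apply Algorithm~\ref{alg1} to the result. All unknowns outside $\Gamma_t$ count as interior, including the modes retained by the children. Let $E_t\subset V_h(I_t)$ be the total space eliminated at $t$ and its descendants. All these computations are real, and we complexify $E_t$ when it is used with $B$.

For a leaf, let $f_t$ be the number of its unknowns. For a node with children $c$ and $c'$, let $f_t=|\Gamma_c\cup\Gamma_{c'}|$. This is the order of the matrix handled at $t$ by ordinary nested dissection.

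\begin{theorem}\label{multi}
Let Assumption~\ref{infsup} hold and let $\rho>1$.
\begin{enumerate}
\item[(i)] Every $E_t$ is $\rho$-stable and retains exactly $r_\rho(t)\le|\Gamma_t|$ modes. No $\rho$-stable subspace of $V_h(I_t)$ retains fewer.
\item[(ii)] The matrices handled at $t$ have order at most $3f_t$.
\item[(iii)] Take any nodes whose subdomains partition $\Omega$, and let $E$ be the sum of their spaces $E_t$. Let $B_0=A/E+iB_\partial$ be the reduced problem, and let $\tn\cdot$ be the norm defined by $H/E$. Then
\[
\gamma\,\tn u\le\sup_{v\ne0}\frac{|v^*B_0u|}{\tn v}\le(\rho+c_\partial)\,\tn u
\qquad\text{for all }u\in V_h/E,
\]
where $c_\partial$ is any constant with $B_\partial\le c_\partial H$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (i) by induction. At a leaf, Theorem~\ref{local} applies directly. At another node, let $E'=E_c\oplus E_{c'}$. Functions in $E_c$ vanish on $\Omega_{c'}$, and conversely. So $E'$ is a pivot space, and $A^{(t)}/E'$ is the assembly of $A^{(c)}/E_c$ and $A^{(c')}/E_{c'}$. The same holds for $H^{(t)}$. Adding the inequalities for the children shows that $E'$ is $\rho$-stable. By Theorem~\ref{local}(i) and (ii), the algorithm enlarges $E'$ to a $\rho$-stable space that retains the minimal number $r_\rho(t)$.

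If $x\in V_h(I_t)$ and $A^{(t)}x=0$, the zero extension of $x$ satisfies $Bx=0$. Hence $x=0$, and Theorem~\ref{local}(iii) gives $r_\rho(t)\le|\Gamma_t|$. The children therefore add at most $|\Gamma_c|+|\Gamma_{c'}|\le2f_t$ unknowns, which proves (ii).

Adding the local inequalities gives $\pm A/E\le\rho H/E$. Since $E$ lies in the kernel of $B_\partial$, we also have $0\le B_\partial\le c_\partial H/E$. This proves the upper bound in (iii). The lower bound follows as in \cite[Section 3]{YSLZ}:
\[
\sup_{v\ne0}\frac{|v^*B_0u|}{\tn v}=\sup_{0\ne v\in V_h}\frac{|v^*Bu^\sharp|}{\|v\|_H}\ge\gamma\|u^\sharp\|_H\ge\gamma\,\tn u .\qedhere
\]
\end{proof}

The reduced matrices may also be approximated. For example, the NOSAS approximation in \cite[Section 4.1]{YSLZ}, with threshold $\eta/2$, satisfies the hypothesis of the next result.

\begin{corollary}
Let Assumption~\ref{infsup} hold, let the tree have $L$ levels, and let $L\eta<\gamma$. Suppose that a symmetric matrix $\Delta_t$ with $\pm\Delta_t\le\eta H^{(t)}/E_t$ is added to each reduced matrix, and that $\rho+j\eta$ is used at nodes of height $j$. Then the reduction never breaks down, and it yields a preconditioner $P$ with
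\[
\|I-P^{-1}B\|_H\le\frac{L\eta}{\gamma-L\eta}.
\]
\end{corollary}
\begin{proof}
Each perturbation raises the local bound by at most $\eta$, so \eqref{strict} holds at every node. Regard $\Delta_t$ as a form on the functions on $\Omega_t$. It has $E_t$ in its kernel and satisfies $\pm\Delta_t\le\eta H^{(t)}$. Adding it therefore commutes with the earlier eliminations. So the process is an exact reduction of $P=B+\sum_t\Delta_t$.

Subdomains on one level do not overlap, and thus $\pm(P-B)\le L\eta H$. The inf-sup constant of $P$ is at least $\gamma-L\eta$. The claim follows from $I-P^{-1}B=P^{-1}(P-B)$.
\end{proof}

\subsection{The number of retained modes}
The bound $r_\rho(t)\le|\Gamma_t|$ holds at every wavenumber at which the discrete problem is well posed, but it depends on the mesh. On average over the wavenumber, there is a bound that does not.

\begin{theorem}\label{mean}
Let $\Omega_t$ be a copy of a fixed Lipschitz polygon or polyhedron, scaled by $\ell$. Fix $\kappa$ with $h\le1/\kappa\le\ell$, and let $\rho>1$. Then
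\[
\frac1{\kappa^2}\int_0^{\kappa^2}r_\rho(t)\,d(k^2)\le\frac{C}{\rho-1}\,(\kappa\ell)^{d-1}.
\]
The constant $C$ depends only on the fixed shape, the shape regularity of the mesh, the polynomial degree, and the bounds on $a$ and $q$.
\end{theorem}
\begin{proof}
By scaling, we may take $\kappa=1$. We omit the superscript $t$ and use the coordinates of Section~\ref{s3}, which do not depend on $k$. If $\mathcal M$ is the mass matrix in these coordinates, then $A=I-\tau\mathcal M$, where $\tau=1+k^2\in[1,2]$.

Let $T=\frac2{\rho-1}\mathcal M_{I\Gamma}\mathcal M_{\Gamma I}$. Since $\rho\pm A_{\Gamma\Gamma}\ge\rho-1$, we have
\[
R(A)\ge\tau(\tau^{-1}-\mathcal M_{II}-T),\qquad R(-A)\ge\tau(\mathcal M_{II}-T-\tau^{-1}).
\]
Let $\lambda_j^\pm$ be the ordered eigenvalues of $\mathcal M_{II}\pm T$, so that $\lambda_j^-\le\lambda_j^+$. By \eqref{r},
\[
r_\rho\le\#\{j:\lambda_j^+\ge\tau^{-1}\}+\#\{j:\lambda_j^-\le\tau^{-1}\}-m=\#\{j:\lambda_j^-\le\tau^{-1}\le\lambda_j^+\}.
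\]
Integrating in the variable $\tau^{-1}$ gives
\begin{equation}\label{avg}
\int_1^2r_\rho\,d\tau\le4\sum_j(\lambda_j^+-\lambda_j^-)=8\tr T=\frac{16}{\rho-1}\|\mathcal M_{\Gamma I}\|_F^2 .
\end{equation}

Next we prove a standard weighted decay estimate. Let $u$ be $H$-orthogonal to $V_h(I_t)$, and let $w=\exp(\alpha\dist(\cdot,\partial\Omega_t))$ with $0<\alpha\le1$. With $I_h$ the nodal interpolant, $I_h(w^2u)-u$ vanishes on $\partial\Omega_t$. Hence $H(u,I_h(w^2u))=\|u\|_H^2$.

On an element $e$ of diameter $h_e\le1$, let $w_e$ be the minimum of $w$. Then $|w^2-w_e^2|\le C\alpha h_ew_e^2$, and the inverse inequality gives
\[
\|I_h(w^2u)-w_e^2u\|_{H^1(e)}\le C\alpha w_e^2\|u\|_{L^2(e)} .
\]
Therefore $\|u\|_H^2\ge(c-C\alpha)\sum_ew_e^2\|u\|_{H^1(e)}^2$. For a small fixed $\alpha$, this yields $\|wu\|_{H^1(\Omega_t)}\le C\|u\|_H$.

Finally, $\|\mathcal M_{\Gamma I}\|_F$ is the Hilbert--Schmidt norm of the form $\int quv=\int\phi\,(wu)\,v$, where $\phi=q/w$, the function $u$ is as above, and $v\in V_h(I_t)$. Extend $\phi$ by zero, and extend $wu$ and $v$ to $H^1(\mathbb R^d)$. Since $\ell\ge1$, a linear extension operator with uniformly bounded norm exists. Passing to Fourier transforms, we obtain
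\[
\|\mathcal M_{\Gamma I}\|_F^2\le C\iint\frac{|\hat\phi(\xi+\zeta)|^2\,d\xi\,d\zeta}{(1+|\xi|^2)(1+|\zeta|^2)}
\le C\|\phi\|_{L^2}^2\int\frac{d\xi}{(1+|\xi|^2)^2}.
\]
The last integral is finite because $d\le3$. The points of $\Omega_t$ within distance $y$ of its boundary occupy a volume of at most $Cy\ell^{d-1}$. Hence $\|\phi\|_{L^2}^2\le C\ell^{d-1}$, and \eqref{avg} gives the result.
\end{proof}

\begin{remark}
The rule of \cite{YSLZ} retains the Dirichlet eigenvalues $\lambda$ with $|\lambda-k^2|<\beta(\lambda+k^2)$. For constant coefficients, a fine mesh, fixed $\beta$, and large $k\ell$, Weyl's law gives of order $\beta(k\ell)^d$ such modes. In the mean, Theorem~\ref{mean} replaces this volume count by a surface count.
\end{remark}

\section{Factorization of Assembled Symmetric Matrices}\label{s5}
Now let $A$ be any real symmetric matrix of order $n$, possibly singular. No Neumann matrices are assumed. We only need a number $\rho\ge\|A\|_2$.

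A \emph{binary assembly tree} for $A$ is a rooted tree in which each node $t$ has at most two children and carries a nonempty index set $F_t$, its \emph{front}. Two conditions are required. If $a_{ij}\ne0$, then $i$ and $j$ lie in a common front. For each $i$, the nodes whose fronts contain $i$ form a nonempty subtree. We set $f_t=|F_t|$, and let $\Gamma_t$ be the intersection of $F_t$ with the front of the parent. At the root, $\Gamma_t=\emptyset$.

\subsection{Exact arithmetic}
Write $A=\left[\begin{smallmatrix}A_{II}&C^T\\C&*\end{smallmatrix}\right]$, where $A_{II}$ has order $m$. The following procedure replaces \eqref{robin} by a matrix computed from $A_{II}$ and $C$ alone. In a Cholesky factorization of a semidefinite matrix, a zero pivot has a zero column, and the corresponding column of the factor is taken to be zero.

\begin{algo}[One pass]\label{alg2}\leavevmode

\noindent\textbf{Step 1.} Compute the first $m$ columns $W=\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]$ of the Cholesky factor of $\rho+A$. Thus $XX^T=\rho+A_{II}$ and $YX^T=C$.

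\noindent\textbf{Step 2.} Let the columns of $Z$ be an orthonormal basis of $\ker Y$. Diagonalize
\[
R:=XZZ^TX^T-\rho=Q\Lambda Q^T .
\]

\noindent\textbf{Step 3.} Rotate the first $m$ rows and columns of $A$ by $Q$. Eliminate the unknowns for which $\Lambda_{ii}\ge0$.
\end{algo}

A \emph{double pass} applies Algorithm~\ref{alg2} to $A$, then to the negative of the result, and finally restores the sign.

\begin{lemma}\label{double}
Every Schur complement formed in a double pass has spectral norm at most $\rho$. At most $\rank C$ of the $m$ unknowns remain. Only the first $m$ unknowns and those belonging to nonzero rows of $C$ are involved in the computation.
\end{lemma}
\begin{proof}
The last statement holds because a zero row of $C$ gives a zero row of $Y$. Since $YZ=0$,
\[
\rho+A\ge WW^T\ge WZZ^TW^T=\diag(R+\rho,0),\qquad R+\rho\ge0 .
\]
In the rotated coordinates, $R=\diag(\Lambda_1,\Lambda_2)$ with $\Lambda_1\ge0$ and $\Lambda_2<0$. Hence
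\[
P=A+\rho\diag(0,I,I)\ge\diag(\Lambda_1,\Lambda_2+\rho,0)\ge0 .
\]
The elimination steps on $A$ are Cholesky steps on $P$. So each intermediate Schur complement of $A$ is at least $-\rho$. It is also at most $\rho$, because only positive semidefinite matrices are subtracted. The same argument applies to the second pass.

Let $A'_{II}$ and $C'$ be the blocks after the first pass, and let $x_2$ be any vector of the remaining interior unknowns. Since $P\ge0$, there is $x=(x_1,x_2)$ such that
\[
A_{II}x=(0,A'_{II}x_2),\qquad Cx=C'x_2 .
\]
In particular, $\rank C'\le\rank C$.

If $Cx=0$, then $X^Tx\in\ker Y$, and therefore $Rx=A_{II}x$. So $A'_{II}x_2=\Lambda_2x_2$ for $x_2\in\ker C'$. By the same observation, the matrix $R'$ of the second pass satisfies $R'x_2=-A'_{II}x_2$ on $\ker C'$. Thus $R'$ is nonnegative on a subspace of codimension $\rank C'$. It has at most $\rank C'$ negative eigenvalues, and only the corresponding unknowns remain.
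\end{proof}

To factor $A$, visit the nodes of the tree, children before parents. At node $t$, perform a double pass on the block that consists of $F_t\setminus\Gamma_t$ and the unknowns left by the children. As usual, we count a dense symmetric eigendecomposition of order $f$ as $O(f^3)$ operations.

\begin{theorem}\label{sparse}
Let $A$ be real symmetric with a binary assembly tree, and let $\rho\ge\|A\|_2$. The procedure computes
\[
U^TAU=LDL^T
\]
with $U$ orthogonal, $L$ unit lower triangular, and $D$ diagonal. It has the following properties.
\begin{enumerate}
\item[(i)] Every Schur complement $S$ in the elimination satisfies $\|S\|_2\le\rho$. If $A$ is nonsingular, then also $\|S^{-1}\|_2\le\|A^{-1}\|_2$.
\item[(ii)] Node $t$ leaves at most $|\Gamma_t|$ unknowns of its block uneliminated, and it works on at most $3f_t$ unknowns.
\item[(iii)] The work is $O(\sum_tf_t^3)$. The product $UL$, stored as a sequence of local rotations and elimination steps, takes $O(\sum_tf_t^2)$ numbers.
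\end{enumerate}
\end{theorem}
\begin{proof}
Let $I_t$ be the union of the fronts in the subtree of $t$, with $\Gamma_t$ removed. It is the disjoint union of $F_t\setminus\Gamma_t$ and the sets $I_c$ of the children. Its indices occur in no front outside the subtree, so initially they are coupled only to $I_t\cup\Gamma_t$.

By induction, the work at an earlier node $t'$ involves only $I_{t'}\cup\Gamma_{t'}$. This set is either contained in $I_t\cup\Gamma_t$ or disjoint from $I_t$. Hence the block treated at $t$, which is what remains of $I_t$, is coupled only to itself and to $\Gamma_t$.

Lemma~\ref{double} now gives the bound on $\|S\|_2$ and shows that at most $|\Gamma_t|$ unknowns are left. At the root, none are left. Since $\Gamma_c\subset F_t$ for each child $c$, we obtain (ii) and (iii).

Later rotations act only on unknowns that have not been eliminated. They can therefore be collected in $U$ without destroying the triangular form of $L$. Finally, if $A$ is nonsingular, $S^{-1}$ is an orthogonal compression of $A^{-1}$.
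\end{proof}

With $\rho=\|A\|_2$, no Schur complement has a larger norm or a larger condition number than $A$. This is the property that Cholesky factorization has in the definite case.

\begin{remark}\label{cost}
For bandwidth $b\ge1$, take a path of fronts of $2b$ consecutive indices that overlap by $b$. Nested dissection of a square or cubic grid has $2^j$ fronts of size $O((n/2^j)^{1-1/d})$ at depth $j$. Theorem~\ref{sparse} then gives the following bounds.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Structure&Work&Storage\\\hline
Bandwidth $b$&$O(nb^2)$&$O(nb)$\\
Square grid&$O(n^{3/2})$&$O(n\log n)$\\
Cubic grid&$O(n^2)$&$O(n^{4/3})$\\\hline
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
Lemma~\ref{double} also applies when $C$ is dense and has rank $s$. Rotate the block so that its first $m-s$ unknowns span $\ker C$. They are coupled only to the other $s$ unknowns of the block. A double pass on them leaves at most $2s$ unknowns of the block, causes no growth, and creates no fill outside the block. This is the elimination step needed in hierarchical low-rank factorizations such as \cite{XXC}.
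\end{remark}

\subsection{Rounding errors}
We use the standard model of floating point arithmetic with unit roundoff $\mathbf u$, without underflow or overflow. Each entry of the current symmetric matrix is stored once and updated in place. We scale $A$ so that $\|A\|_2\le1$. Let $N$ be the number of nodes of the tree, and let $f=5\max_tf_t$.

We rely on the following standard results for matrices of order at most $f$; see \cite[Chapters 3, 8, and 19]{Higham} and \cite[Section 4.7]{LAPACK}. Matrix products have errors at most $p_0(f)\mathbf u$ times the product of the norms, where $p_0$ is a polynomial. Triangular solves have relative backward error at most $p_0(f)\mathbf u$. Householder QR and the symmetric QR algorithm return the exact factors of a matrix perturbed by a relative amount $p_0(f)\mathbf u$, except that the orthogonal factor carries an error of at most $p_0(f)\mathbf u$.

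Let $\delta=p(f)\mathbf u$, where $p$ is a sufficiently large fixed polynomial. Number the passes $j=0,\dots,2N-1$, and set $\rho_j=1+6j\delta$. In pass $j$, at a node with $s=|\Gamma_t|$, we modify Algorithm~\ref{alg2} in three ways.
\begin{itemize}
\item We use $\rho'=\rho_j+\delta$ in place of $\rho$.
\item We compute the Householder QR factorization of the $m\times s$ matrix formed by the columns of $Y^T$ in $\Gamma_t$. We take for $Z$ the last $\max(m-s,0)$ columns of its orthogonal factor.
\item We eliminate the unknowns with $\Lambda_{ii}\ge-3\delta$ by Cholesky steps, after adding $7\delta$ to their diagonal entries.
\end{itemize}

\begin{theorem}\label{round}
Let $A$ be real symmetric with a binary assembly tree and $\|A\|_2\le1$. Assume $12N\delta\le1$. Then the modified procedure runs to completion, and the following statements hold.
\begin{enumerate}
\item[(i)] The matrix after each pass has norm at most $1+12N\delta$. Node $t$ leaves at most $2|\Gamma_t|$ unknowns and works on at most $5f_t$ unknowns.
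\item[(ii)] Let $J$ be the diagonal matrix with entry $+1$ or $-1$, according to whether an unknown is eliminated in the first or the second half of a double pass. Then
\[
A+\Delta=FJF^T,\qquad \Delta=\Delta^T,\qquad \|\Delta\|_2\le18N\delta,
\]
for a nonsingular $F$. In particular, $J$ gives the exact inertia of $A+\Delta$.
\item[(iii)] For any right-hand side $b$, the vector $x$ computed by forward and back substitution satisfies $\|b-Ax\|_2\le cN^2\delta\|x\|_2$, where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{One pass.} Let $A$ denote the input of pass $j$. Assume inductively that $\|A\|_2\le\rho_j$ and that at most $f$ unknowns are involved. Since $\rho'+A\ge\delta$, Lemma~\ref{chol} in the appendix shows that Step 1 succeeds, and that
\begin{equation}\label{e1}
WW^T\le\rho'+A+\delta,\qquad\|XX^T-\rho'-A_{II}\|_2\le\delta .
\end{equation}
By the quoted results, there are a matrix $Z$ with exactly orthonormal columns and an exactly orthogonal $Q$ such that $\rank(I-ZZ^T)\le s$ and
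\begin{equation}\label{e2}
\|WZZ^TW^T-\diag(Q(\Lambda+\rho')Q^T,0)\|_2\le\delta,\qquad\|\hat A-\mathcal Q^TA\mathcal Q\|_2\le\delta .
\end{equation}
Here $\Lambda$ contains the computed eigenvalues, $\hat A$ is the computed rotated matrix, and $\mathcal Q=\diag(Q,I)$. Combining \eqref{e1} and \eqref{e2}, we obtain
\begin{equation}\label{e3}
\hat A+\rho'\ge\diag(\Lambda+\rho',0)-3\delta,\qquad\Lambda+\rho'\ge-\delta .
\end{equation}
With $T=X(I-ZZ^T)X^T$, which is positive semidefinite of rank at most $s$, we also obtain
\begin{equation}\label{e4}
\|A_{II}-Q\Lambda Q^T-T\|_2\le2\delta .
\end{equation}

Order the selected unknowns first, and let $\Pi$ be the coordinate projection onto them. By \eqref{e3} and the selection rule,
\[
(\hat A+7\delta\Pi)+(\rho'+5\delta)(I-\Pi)\ge\delta .
\]
Lemma~\ref{chol} shows that Step 3 succeeds. It produces a lower trapezoidal $G$ with positive diagonal and a reduced matrix $A'$ such that
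\begin{equation}\label{e5}
\|\hat A+7\delta\Pi-GG^T-\diag(0,A')\|_2\le\delta,\qquad A'\ge-(\rho'+5\delta)=-\rho_{j+1}.
\end{equation}
By \eqref{e2} and \eqref{e5}, $A'$ is at most the trailing block of $\mathcal Q^TA\mathcal Q$ plus $2\delta$. Hence $\|A'\|_2\le\rho_{j+1}$. The same estimates give $\|G\|_2^2\le5$ and
\begin{equation}\label{e6}
\|\mathcal Q^TA\mathcal Q-GG^T-\diag(0,A')\|_2\le9\delta .
\end{equation}

\emph{The number of remaining unknowns.} The unknowns kept by the first pass have $\Lambda_{ii}<-3\delta$. So \eqref{e4} and the upper bound for $A'$ give $A'_{II}\le\delta+T_1$, where $\rank T_1\le s$. Now apply \eqref{e4} to the second pass, whose input is $-A'$. With $\rank T_2\le s$, we get
\[
Q\Lambda Q^T\ge-A'_{II}-T_2-2\delta\ge-3\delta-T_1-T_2 .
\]
Thus at most $2s$ computed eigenvalues of the second pass lie below $-3\delta$. The parent therefore works on at most five times the size of its front. This closes the induction and proves (i).

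\emph{The factorization.} At the root $s=0$, so every unknown is eventually eliminated. Let $\mathcal Q_j$ and $G_j$ be the matrices of pass $j$. Starting from an empty matrix $\Phi_{2N}$, define
\[
\Phi_j=\mathcal Q_j\left[\,G_j,\ \begin{bmatrix}0\\\Phi_{j+1}\end{bmatrix}\right],\qquad F=\Phi_0 .
\]
Each $\Phi_j$ is nonsingular, and $\|\Phi_j\|_2^2\le10N$. The $2N$ errors in \eqref{e6} are carried back to the original coordinates by isometries. Adding them proves (ii).

\emph{The substitutions.} Forward substitution starts from $b_0=b$ and computes vectors $y_j$ and $b_{j+1}$ with
\[
\|\mathcal Q_j^Tb_j-G_jy_j-(0,b_{j+1})\|_2\le\delta(\|b_j\|_2+\|y_j\|_2).
\]
Hence $(1-\delta)\|b_j\|_2\le\|b_{j+1}\|_2+3\|y_j\|_2$. Let $y$ collect the $y_j$. Since $N\delta\le1/12$, we get $\|b_j\|_2\le c\sqrt N\|y\|_2$. Summing the errors gives
\[
\|b-Fy\|_2\le cN^{3/2}\delta\|y\|_2 .
\]

Back substitution extends $x_{j+1}$ to a vector $z_j$ and then rotates $z_j$ to $x_j$, ending with $x=x_0$. These vectors satisfy
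\[
\|G_j^Tz_j-(Jy)_j\|_2\le\delta\|z_j\|_2,\qquad\|x_j-\mathcal Q_jz_j\|_2\le\delta\|z_j\|_2 .
\]
Since $\|x_{j+1}\|_2\le\|z_j\|_2$, we have $\|z_j\|_2\le c\|x\|_2$ for all $j$. Moreover,
\[
\Phi_j^Tx_j=(G_j^Tz_j,\ \Phi_{j+1}^Tx_{j+1})+\Phi_j^T(x_j-\mathcal Q_jz_j).
\]
Summing over $j$ gives $\|F^Tx-Jy\|_2\le cN^{3/2}\delta\|x\|_2$, and therefore $\|y\|_2\le c\sqrt N\|x\|_2$. Statement (iii) now follows from
\[
b-Ax=(b-Fy)+FJ(Jy-F^Tx)+\Delta x .\qedhere
\]
\end{proof}

Applied to a shifted matrix $A-\sigma$, Theorem~\ref{round}(ii) counts exactly the eigenvalues below $\sigma$ of a nearby symmetric matrix. It thus extends the backward stability of the Sturm count from tridiagonal and acyclic matrices to all the matrices of Remark~\ref{cost}, at the costs listed there.

\section{Examples}\label{s6}
We give three exact examples. No numerical experiments are reported.

\emph{The bound by the interface size is sharp.} Let $A=\left[\begin{smallmatrix}\varepsilon I_s&I_s\\I_s&0\end{smallmatrix}\right]$ with small $\varepsilon>0$, and let $H=I$. The full Schur complement is $-\varepsilon^{-1}I_s$. By Theorem~\ref{local}(iv), $r_\rho=s$ whenever $\|A\|_2<\rho\le1/\varepsilon$. So $s$ modes may have to be retained, whatever fixed amount of growth is tolerated.

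\emph{A Dirichlet threshold does not prevent growth.} For $0<\beta<1$, the matrix
\[
\begin{bmatrix}\beta&\sqrt{1-\beta^2}\\\sqrt{1-\beta^2}&-\beta\end{bmatrix}
\]
has norm one. Take $H=I$ and regard the first unknown as interior. The threshold $\beta$ permits its elimination, and the Schur complement is $-1/\beta$.

\emph{Permutations alone do not suffice.} Let $\mathbf 1$ be the vector of ones, and let $A=\left[\begin{smallmatrix}\varepsilon I_{n-1}&\mathbf 1\\\mathbf 1^T&0\end{smallmatrix}\right]$. Consider any symmetric pivoting strategy with pivots of order one or two. If the first pivot avoids the last index, it creates an entry of modulus at least $1/\varepsilon$. Otherwise it pairs the last index with another one, and the Schur complement is $\varepsilon(I+\mathbf 1\mathbf 1^T)$. All later Schur complements then have the form $\varepsilon(I+c\mathbf 1\mathbf 1^T)$ with $c>0$, so the factor has of order $n^2$ nonzero entries.

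Every such strategy therefore has either unbounded growth as $\varepsilon\to0$ or quadratic fill. Theorem~\ref{sparse}, applied to the path of fronts $\{i,n\}$, factors the same matrix in $O(n)$ operations without growth.

\section{Conclusion}
Interior resonances need not make substructuring unstable. The methods of this paper have three features.
\begin{enumerate}
\item They cause no growth, on any number of levels.
\item With local Neumann matrices, they retain exactly the smallest number of interior modes compatible with the given bound.
\item For assembled symmetric matrices, they give a backward stable solver and inertia count at the order of cost of nested dissection or band elimination.
\end{enumerate}
The dense eigenvalue problems make the constants larger than those of Cholesky factorization, and the practical cost remains to be measured. The mesh-independent bound of Theorem~\ref{mean} is an average over the wavenumber, and we have not proved it for each individual wavenumber.

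\section{Appendix}
\begin{lemma}[Rounded Cholesky steps]\label{chol}
Let $S$ and $D$ be symmetric matrices of norm at most $5$. Suppose that $D$ vanishes in its first $e$ rows and columns, and that the first $e$ columns of $S$ are supported in a set of at most $f$ rows. Let $S+D\ge\delta$, where $c_0f^2\mathbf u\le\delta\le1$ and $c_0$ is a large absolute constant. Then $e$ Cholesky steps on $S$ run to completion. The computed columns $G$ and the reduced matrix $S'$ satisfy
\[
\|S-GG^T-\diag(0,S')\|_2\le\delta,\qquad\diag(0,S')+D\ge0 .
\]
This remains true if the first $e$ diagonal entries of $S$ are rounded on input.
\end{lemma}
\begin{proof}
Consider one step on a current matrix $S$ with $\delta/2\le S+D\le11$. Its pivot is positive. The exact column $g$ is also the first Cholesky column of $S+D$, so $\|g\|_2^2\le11$. The eigenvalues of the exact Schur complement of $S+D$ lie between the extreme eigenvalues of $S+D$.

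The entries of $g$ are computed with relative error $O(\mathbf u)$. At most $f^2$ entries of the reduced matrix are updated, each with absolute error $O(\mathbf u)$. So the step commits an error of norm $O(f\mathbf u)$, and it moves the two eigenvalue bounds by at most that amount.

There are $e\le f$ steps, and rounding the input adds $O(\mathbf u)$. For large $c_0$, the total is at most $\delta/2$. The assumed bounds therefore persist, and both conclusions follow. If only $G$ is computed, as in Step 1 of Algorithm~\ref{alg2}, we regard the trailing updates as performed exactly.
\end{proof}

\end{document}
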